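# Only Probit and Pearson IV Links Guarantee Root-n Learning of Quantile-Constrained Treatment Rules at an Interior Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fang, Wang and Wang (2023) learn a stochastic treatment rule by maximizing the mean outcome under a quantile constraint. They use the logistic link and state a root-$n$ rate that requires no constraint qualification. We determine the smooth, strictly increasing links for which such a theorem is true. We consider balanced randomized trials with bounded data, an intercept, outcome densities bounded above and below near the threshold, and a threshold different from the control-arm quantile. The optimum is assumed to be interior to the parameter set and to survive a slight enlargement of it. The root-$n$ rate holds for all such problems if and only if the link is normal or Pearson type IV, a family that includes Student's $t$. For these links the bound is dimension-free, is compatible with exact feasibility, and extends to dynamic regimes. For every other link, no estimator within the rule class is both consistent and asymptotically feasible on all such problems. For the logistic link, we construct trials in which the estimator forfeits almost the whole benefit of individualization with nonvanishing probability. We also construct families with minimax rate $n^{-1/(2m)}$, for every odd $m\ge3$.

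**Keywords:** Quantile Constraint, Individualized Treatment Rule, Link Function, Boundary Harnack Inequality

## 1 Introduction

An individualized treatment rule (ITR) chooses a treatment from a patient's covariates. Policy search methods estimate the rule with the largest mean outcome (Zhang et al., 2012; Zhao et al., 2012) or the largest outcome quantile (Wang et al., 2018). Fang, Wang and Wang (2023), henceforth FWW, combine the two goals by maximizing the mean while keeping a lower quantile above a threshold. To obtain a smooth objective, they treat a patient with probability $G(x^\top\beta)$, where $G$ is logistic. Their Theorems 5 and 6, in the numbering of their manuscript, state that the value of the fitted rule converges to the optimum at rate $n^{-1/2}$ whenever the optimal $\beta$ lies in a compact set.

This is more than general optimization theory provides. Sampling error moves the constraint by about $n^{-1/2}$. In a nonconvex program, a constraint qualification is normally needed to ensure that the optimal value moves by a comparable amount (Bonnans and Shapiro, 2000). We ask whether the structure of treatment rules makes such a condition unnecessary.

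The answer depends on the link. We work with the regular problems of Section 2.3, which have an interior optimum but need not satisfy any condition on derivatives. For normal and Pearson type IV links, the optimal value is automatically Lipschitz in the constraint level at the level of interest, and the root-$n$ rate follows. For every other link, consistency fails on some regular problem. For the logistic link, our examples have one covariate, smooth outcome densities, a unique global optimum and a known strictly feasible rule. They show that FWW's Theorems 5 and 6 do not hold as stated, and they give lower bounds for all estimators that return a logistic rule.

The closest lower bound we know is that of Sun (2021), who shows that welfare efficiency and feasibility cannot both hold uniformly under an estimated budget constraint. Our impossibility result holds at a fixed distribution, within a smooth parametric class, and has a converse. Existing positive results use additional structure. Chamon et al. (2023) require the model to approximate a convex class. Lei and Qu (2026) obtain rates for risk-constrained quantile learning under local separation conditions. Our positive result needs neither.

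We draw on several ideas from analysis. That Gaussian smoothing creates no new level curves is classical (Yuille and Poggio, 1986). Student and Pearson IV densities are known Poisson kernels of elliptic equations in a half-plane (Baldi et al., 2001; Caffarelli and Silvestre, 2007). Our key estimate is a boundary Harnack inequality on nodal domains, of the kind developed for elliptic equations by Logunov and Malinnikova (2015, 2016), Lin and Lin (2022) and Vita (2026). We give a direct proof of a one-sided version that also covers the heat equation. The logistic examples prescribe Taylor coefficients, in the spirit of Dipierro et al. (2017).

**Paper Organization.** Section 2 sets up the problem. Section 3 relates the estimator to the frontier between mean and tail risk. Section 4 contains the statistical results, and Section 5 treats several stages. Section 6 discusses limitations. All proofs are in the Appendix.

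## 2 The Quantile-Constrained Criterion

### 2.1 Notation and Setup

We observe $n$ independent copies of $(X,A,Y)$. The first coordinate of $X\in\mathbb R^d$ equals 1. The treatment $A\in\{0,1\}$ is a fair coin, independent of $X$ and the potential outcomes $Y^*(0),Y^*(1)\in[0,1]$, and $Y=Y^*(A)$. We call the joint law a *trial*.

A *link* is a $C^2$ distribution function $G$ whose density $g$ is positive on $\mathbb R$. Write $G_1=G$ and $G_0=1-G$. The rule $\beta$ treats with probability $G(X^\top\beta)$. Its outcome has mean and distribution function

$$
\mathcal M(\beta)=\sum_a\mathbb E\big[G_a(X^\top\beta)Y^*(a)\big],\qquad
F_\beta(y)=\sum_a\mathbb E\big[G_a(X^\top\beta)\mathbb 1\{Y^*(a)\le y\}\big],
$$

and $\tau$-th quantile $\mathcal Q_\tau(\beta)=\inf\{y:F_\beta(y)\ge\tau\}$.

We call $G$ a *Pearson link* if, up to location and scale,

$$
g(y)\propto e^{-y^2/2}\qquad\text{or}\qquad g(y)\propto(1+y^2)^{-(\nu+1)/2}e^{\kappa\arctan y},\quad \nu>0,\ \kappa\in\mathbb R. \tag{1}
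$$

The second family is Pearson's type IV, and $\kappa=0$ gives Student's $t$. The logistic link $\sigma(y)=1/(1+e^{-y})$ is not a Pearson link.

### 2.2 A Motivating Example

Let $X=(1,Z)$ and $\beta=(b,s)$. Suppose that near $(0,1)$ the excess tail probability $F_\beta(q)-\tau$ is a positive multiple of

$$
(e^b-1)^2(e^b+2)+e^b(s-1)^m. \tag{2}
$$

If $m=2$, then $(0,1)$ is an isolated feasible rule, and an arbitrarily small estimation error can remove it. If $m\ge3$ is odd, then $(0,1)$ is the tip of a cusp, and an error of size $n^{-1/2}$ moves the tip by about $n^{-1/(2m)}$. We shall show that logistic rules produce both shapes at a global optimum.

For the Cauchy link, $F_\beta(q)$ is a harmonic function of $(b/s,1/s)$, so the minimum principle excludes the first shape. Theorem 2 below extends this observation to a quantitative bound that allows zeros of any order.

### 2.3 Regular Problems

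Given $\tau,q\in(0,1)$ and a compact set $\mathcal B\subset\mathbb R^d$, the target is

$$
\mathcal M^*=\max\{\mathcal M(\beta):\beta\in\mathcal B,\ \mathcal Q_\tau(\beta)\ge q\}. \tag{3}
$$

For $\Lambda\ge1$, the problem is *$\Lambda$-regular* if the following hold.

**(A1)** $\|X\|\le\Lambda$, and $\|\beta\|\le\Lambda$ on $\mathcal B$. On $[q-1/\Lambda,q+1/\Lambda]$, each $Y^*(a)$ has a conditional density given $X$ with values in $[1/\Lambda,\Lambda]$.

**(A2)** $|\mathbb P\{Y^*(0)\le q\}-\tau|\ge1/\Lambda$.

**(A3)** Problem (3) has a solution $\beta^*$ whose closed $1/\Lambda$-ball lies in $\mathcal B$. It remains a solution when $\mathcal B$ is replaced by its closed $1/\Lambda$-neighborhood.

A problem is *regular* if it is $\Lambda$-regular for some $\Lambda$. Condition (A2) says that $q$ is not the $\tau$-th quantile of the control arm. Condition (A3) corresponds to FWW's assumption of a finite optimum. It holds for large $\Lambda$ whenever the problem over all of $\mathbb R^d$ has a solution in the interior of $\mathcal B$.

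Under (A1), the constraint $\mathcal Q_\tau(\beta)\ge q$ is equivalent to $F_\beta(q)\le\tau$.

## 3 The Estimator and the Frontier

### 3.1 Estimation

With weights $c_i(\beta)=2G_{A_i}(X_i^\top\beta)$, define

$$
\widehat{\mathcal M}(\beta)=\frac{\sum_ic_i(\beta)Y_i}{\sum_ic_i(\beta)},\qquad
\widehat F_\beta(y)=\frac{\sum_ic_i(\beta)\mathbb 1\{Y_i<y\}}{\sum_ic_i(\beta)}.
$$

FWW maximize $\widehat{\mathcal M}$ subject to the weighted sample quantile being at least $q-C/\sqrt n$. We take the largest sample quantile in case of ties and, as in their proofs, search over $\mathcal B$. The estimator is then

$$
\widehat\beta_C\in\operatorname{argmax}\big\{\widehat{\mathcal M}(\beta):\beta\in\mathcal B,\ \widehat F_\beta(q-C/\sqrt n)\le\tau\big\}. \tag{4}
$$

We allow any real $C$, so a negative value tightens the constraint. If (4) has no feasible point, $\widehat\beta_C$ is an arbitrary element of $\mathcal B$.

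### 3.2 The Frontier and its Properties

Define the frontier

$$
V(t)=\sup\{\mathcal M(\beta):\beta\in\mathcal B,\ F_\beta(q)\le\tau+t\},
$$

so that $V(0)=\mathcal M^*$. A standard argument bounds the statistical error in terms of $V$.

**Proposition 1.** *Let $G$ be any link and assume (A1). There is a constant $K_1$, depending only on $G$ and $\Lambda$, with the following property. Let $\xi\ge1$, $|C|<\sqrt n/\Lambda$ and $t=K_1(|C|+\sqrt\xi)/\sqrt n$, and suppose $V(-t)>-\infty$. Then, with probability at least $1-e^{-\xi}$,*

$$
V(-t)-2t\le\mathcal M(\widehat\beta_C)\le V(t).
$$

*If $C\le-K_1\sqrt\xi$, then $\mathcal Q_\tau(\widehat\beta_C)\ge q$ on the same event.*

*Proof.* See Appendix A. ∎

The next theorem is the main step toward the upper bound.

**Theorem 2.** *Let $G$ be a Pearson link. There is a constant $K_2$, depending only on $G$ and $\Lambda$, such that every $\Lambda$-regular problem satisfies*

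$$
|V(t)-V(0)|\le K_2|t|\qquad\text{for }|t|\le1/K_2.
$$

*Proof.* See Appendix B. ∎

The gradient of $F_\beta(q)$ may vanish at $\beta^*$. The proof shows that optimality then forces the mean to be at least as flat as the constraint under shifts and rescalings of the score $X^\top\beta$.

## 4 Statistical Theory

We first give the guarantee for Pearson links.

**Theorem 3.** *Let $G$ be a Pearson link. There is a constant $K$, depending only on $G$ and $\Lambda$, such that the following holds for every $\Lambda$-regular problem in every dimension. If $\xi\ge1$ and $|C|+\sqrt\xi\le\sqrt n/K$, then with probability at least $1-e^{-\xi}$,*

$$
|\mathcal M(\widehat\beta_C)-\mathcal M^*|\le K\,\frac{|C|+\sqrt\xi}{\sqrt n}.
$$

*If also $C\le-K\sqrt\xi$, then $\mathcal Q_\tau(\widehat\beta_C)\ge q$ on the same event.*

*Proof.* Insert Theorem 2 into Proposition 1. ∎

In the next two theorems, $G$ is logistic, $\tau,q\in(0,1)$ are arbitrary, and $\mathcal B$ is the disc of radius 2 about the origin of $\mathbb R^2$. All trials have $X=(1,Z)$ with $Z$ finitely supported, and smooth positive conditional outcome densities on $[0,1]$. The rule $\beta=0$ tosses a fair coin. We call $\mathcal M(\beta)-\mathcal M(0)$ the *gain* of $\beta$.

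**Theorem 4.** *There is a $\delta>0$, depending only on $\tau$ and $q$, such that for every $\varepsilon\in(0,1/2)$ there are $\theta_0>0$ and trials $(P_\theta)_{|\theta|\le\theta_0}$ with the following properties. Each gives a regular problem whose solution is the unique optimum over all of $\mathbb R^2$. The coin toss has tail probability at most $\tau-\delta$ at $q$. No rule gains more than $\delta$, and the solution gains at least $(1-\varepsilon)\delta$. Moreover:*

*(i) For every fixed $C$,*

$$
\liminf_{n\to\infty}P_0\big\{\mathcal M(\widehat\beta_C)-\mathcal M(0)\le\varepsilon\delta\big\}>0.
$$

*(ii) For any sequence of possibly randomized estimators $\widetilde\beta_n\in\mathbb R^2$, all but countably many $\theta$ satisfy*

$$
P_\theta\big\{\mathcal Q_\tau(\widetilde\beta_n)\ge q\ \text{ and }\ \mathcal M(\widetilde\beta_n)-\mathcal M(0)>\varepsilon\delta\big\}=0\quad\text{for every }n.
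$$

*Proof.* See Appendix D. ∎

Even when the frontier is continuous at zero, the rate can be an arbitrarily small power of $n$.

**Theorem 5.** *For every odd $m\ge3$ there are constants $\Lambda,c,t_0>0$ and trials $(P_t)_{0\le t\le t_0}$ giving $\Lambda$-regular problems with the following properties. Their solutions are optimal over all of $\mathbb R^2$, with values denoted by $\mathcal M^*_t$.*

*(i) For every fixed $C$, we have $|\mathcal M(\widehat\beta_C)-\mathcal M_t^*|=O_P(n^{-1/(2m)})$ under $P_t$, uniformly over $0\le t\le n^{-1/2}$. Furthermore,*

$$
\liminf_{n\to\infty}P_0\big\{\mathcal M(\widehat\beta_C)\le\mathcal M_0^*-cn^{-1/(2m)}\big\}>0.
$$

*(ii) For all large $n$, with the infimum taken over all estimators,*

$$
\inf_{\widetilde\beta_n}\ \sup_{0\le t\le n^{-1/2}}P_t\big\{|\mathcal M(\widetilde\beta_n)-\mathcal M_t^*|\ge cn^{-1/(2m)}\big\}\ge c.
$$

*Proof.* See Appendix D. ∎

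**Remark 6.** FWW's proof treats $\beta^*$ as feasible for (4) with probability tending to one. For fixed $C$, this fails when the constraint binds. Letting $C$ diverge slowly restores the one-sided bound $\mathcal M(\widehat\beta_C)\ge\mathcal M^*-O_P(n^{-1/2})$ for any link, because $\beta^*$ is then feasible with probability tending to one. The fitted rule may, however, violate the population constraint. Theorems 4(ii) and 5(ii) apply to every such modification.

Finally, the family in Theorem 3 cannot be enlarged.

**Theorem 7.** *For a link $G$, the following are equivalent.*

*(a) $G$ is a Pearson link.*

*(b) For every regular problem and every fixed $C$, $|\mathcal M(\widehat\beta_C)-\mathcal M^*|=O_P(n^{-1/2})$.*

*(c) For every regular problem, there is a fixed $C$ such that $\mathcal M(\widehat\beta_C)\to\mathcal M^*$ in probability.*

*(d) For every $(\tau,q,\mathcal B)$, there are estimators $\widetilde\beta_n\in\mathcal B$ such that, in every trial making the problem regular, $\mathbb P\{\mathcal Q_\tau(\widetilde\beta_n)\ge q\}\to1$ and $\mathcal M(\widetilde\beta_n)\to\mathcal M^*$ in probability.*

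*Proof.* See Appendix C. ∎

## 5 Extension to Dynamic Treatment Regimes

Consider $T$ stages. The trial assigns treatment $a_j$ at stage $j$ with known probability $\pi_j(a_j)\ge1/\Lambda$, independently across stages and of all potential variables. For $a\in\{0,1\}^T$, let $H_j^*(a)$ be the potential feature vector at stage $j$. It depends only on $a_1,\dots,a_{j-1}$ and has first coordinate 1. Let $Y^*(a)\in[0,1]$ be the potential final outcome. The regime $\beta=(\beta_1,\dots,\beta_T)$ has mean

$$
\mathcal M(\beta)=\sum_a\mathbb E\Big[Y^*(a)\prod_{j=1}^TG_{a_j}\big(H_j^*(a)^\top\beta_j\big)\Big],
$$

and $F_\beta$ is defined in the same way. The estimator is (4) with weights $c_i(\beta)=\prod_jG_{A_{ij}}(H_{ij}^\top\beta_j)/\pi_j(A_{ij})$.

In (A1) we now require $\|H_j^*(a)\|\le\Lambda$ and condition on $H_1^*(a),\dots,H_T^*(a)$. In (A2) we use $Y^*(0,\dots,0)$. Condition (A3) is unchanged.

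**Theorem 8.** *For a Pearson link, Theorems 2 and 3 hold for $\Lambda$-regular $T$-stage problems, with constants depending only on $G$, $\Lambda$ and $T$.*

*Proof.* See Appendix E. ∎

## 6 Discussion

The link is usually chosen for convenience, and logistic and Student links can be numerically very close (Liu, 2004). Under a quantile constraint, the choice nevertheless decides whether a root-$n$ theorem holds for all regular problems.

Three limitations should be kept in mind. First, the constant in Theorem 2 comes from a compactness argument and may be large, so we make no claim about moderate sample sizes. Second, the counterexamples place the constraint at an exceptional level. This is unavoidable: for a fixed trial the frontier is monotone, hence differentiable almost everywhere, and Proposition 1 gives the root-$n$ rate at almost every feasible level for any link. Third, (A3) excludes optima that are approached only as $\|\beta\|\to\infty$.

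It would be useful to find an explicit constant in Theorem 2, and to know whether any version of it survives with one constraint for each of several patient groups.

# Appendix

## A Proof of Proposition 1

Put $q_n=q-C/\sqrt n$, and let $\psi(y)$ be one of $1$, $y$ and $\mathbb 1\{y<q_n\}$. The variable $c_i(\beta)\psi(Y_i)$ is a bounded Lipschitz function of $X_i^\top\beta\in[-\Lambda^2,\Lambda^2]$. The class of linear scores has Rademacher complexity at most $\Lambda^2/\sqrt n$. By symmetrization, contraction and the bounded differences inequality, the three sample averages are uniformly within $O(\sqrt{\xi/n})$ of their expectations, with probability at least $1-e^{-\xi}$.

Since $\mathbb Ec_i(\beta)=1$ and both $\widehat{\mathcal M}$ and $\widehat F_\beta$ lie in $[0,1]$, on this event

$$
\sup_{\beta\in\mathcal B}\max\big\{|\widehat{\mathcal M}(\beta)-\mathcal M(\beta)|,\ |\widehat F_\beta(q_n)-F_\beta(q_n)|\big\}\le K_0\sqrt{\xi/n},
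$$

where $K_0\ge1$ depends only on $G$ and $\Lambda$. Take $K_1=\Lambda K_0$.

By (A1), $|\widehat F_\beta(q_n)-F_\beta(q)|\le t$. A maximizer for $V(-t)$ is therefore feasible in (4), which gives the lower bound. Also $F_{\widehat\beta_C}(q)\le\tau+t$, which gives the upper bound. If $C\le-K_1\sqrt\xi$, then

$$
F_{\widehat\beta_C}(q)\le F_{\widehat\beta_C}(q_n)-\frac{|C|}{\Lambda\sqrt n}\le\tau. \qquad∎
$$

## B Proof of Theorem 2

Because there is an intercept, a change of location and scale in $G$ is an affine change of $\beta$. It alters $\Lambda$ by a factor depending only on $G$. We may therefore assume (1). Let $\omega=2$ in the normal case and $\omega=1$ otherwise. We prove the lemmas for every $T$; Theorem 2 uses $T=1$.

Write $z=(b_j,r_j)_{j\le T}\in(\mathbb R\times(-1,\infty))^T$. Let $\mathcal K$ consist of the functions

$$
h(z)=\sum_{a\in\{0,1\}^T}\int\prod_{j=1}^TG_{a_j}\Big(\frac{y_j+b_j}{(1+r_j)^{1/\omega}}\Big)\,\mu_a(dy), \tag{5}
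$$

where each $\mu_a$ is a signed measure on $[-\Lambda^2,\Lambda^2]^T$ of total variation at most 1. These functions are real analytic. As all $b_j\to-\infty$, the function $h$ tends to the total mass of $\mu_{(0,\dots,0)}$, which we denote by $h(-\infty)$.

The densities in (1) satisfy $g'=-yg$ and $(1+y^2)g'=\{\kappa-(\nu+1)y\}g$, respectively. Differentiating (5) shows that, in each pair $(b,r)=(b_j,r_j)$,

$$
h_{bb}=2h_r\quad(\omega=2),\qquad
h_{bb}+h_{rr}=\frac{\kappa h_b+(\nu-1)h_r}{1+r}\quad(\omega=1). \tag{6}
$$

Let $D_\rho z=(\rho b_j,\rho^\omega r_j)_{j\le T}$. Homogeneity and degree refer to this dilation. Let $h_{[i]}$ be the part of degree $i$ in the Taylor series of $h$ at 0. For each $k$, as $\rho\to0$,

$$
h\circ D_\rho=\sum_{i=0}^k\rho^ih_{[i]}+O(\rho^{k+1}) \tag{7}
$$

in $C^2$ on bounded sets, uniformly over $\mathcal K$.

A *model polynomial* is a nonzero polynomial satisfying, in each pair, $h_{bb}=2h_r$ if $\omega=2$, or $h_{bb}+h_{rr}=0$ if $\omega=1$. Its nonzero homogeneous parts are again model polynomials. Suppose that $h_n\in\mathcal K$, that $\rho_n\to0$, and that constant multiples of $h_n\circ D_{\rho_n}$ converge locally in $C^2$ to a nonzero polynomial. Rescaling (6) shows that the limit is a model polynomial.

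The first lemma is a form of Sturm's comparison theorem.

**Lemma 9.** *(i) A model polynomial that vanishes at 0 takes both signs in every neighborhood of 0.*

*(ii) Let $U$ and $W$ be homogeneous model polynomials of degrees $l$ and $i$. If $U$ is not a negative constant and $W\ge0$ on $\{U>0\}$, then $i\le l$.*

*Proof.* Let $\mathcal L=\Delta-x\cdot\nabla$, which is symmetric with respect to the standard Gaussian measure. Let $U$ be a homogeneous model polynomial of degree $l$. If $\omega=1$, Euler's identity gives $\mathcal LU=-lU$.

If $\omega=2$, restrict $U$ to $r_1=\dots=r_T=-1$. Euler's identity and the heat equations give $\mathcal LU=-lU$ in the variables $b$. The restriction is nonzero, because it determines all $r$-derivatives there. In this case we work with restrictions from now on.

If $l\ge1$, then $U$ has Gaussian mean zero, so it takes both signs. Applying this to the lowest homogeneous part and dilating proves (i).

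For (ii), let $\chi$ be smooth and convex, with $\chi=0$ on $(-\infty,0]$ and $\chi'=1$ on $[1,\infty)$. Put $\chi_\eta(t)=\eta\chi(t/\eta)$. Since $W\chi_\eta''(U)\ge0$, Gaussian integration by parts gives

$$
-i\,\mathbb E[W\chi_\eta(U)]=\mathbb E[W\mathcal L\chi_\eta(U)]\ge-l\,\mathbb E[WU\chi_\eta'(U)].
$$

Letting $\eta\to0$ yields $i\,\mathbb E[WU_+]\le l\,\mathbb E[WU_+]$. The set $\{U>0\}$ is nonempty and open, and $W$ is positive almost everywhere on it. Hence $\mathbb E[WU_+]>0$, and $i\le l$. ∎

**Lemma 10.** *Fix $\gamma,\rho_0\in(0,1)$. There is a constant $K$ with the following property. Suppose $u,v\in\mathcal K$ satisfy $|v(-\infty)|\ge\gamma$, $u(0)\ge0$, and $v\ge0$ on $\{\|z\|\le\rho_0,\ u>0\}$. Then:*

*(i) $u(0)\le K|v(0)|$.*

*(ii) If $v(0)\le0$ and $0<t\le1/K$, there is a $z$ with $\|z\|\le\rho_0$, $v(z)\le-t$ and $u(z)\ge-Kt$.*

*Proof.* **Step 1: a uniform order of vanishing.** The tuples $(\mu_a)$ with $|v(-\infty)|\ge\gamma$ form a weak-* compact set. Each gives a nonzero analytic function, and Taylor coefficients are weak-* continuous. Hence there are $k\ge1$ and $c_0>0$ such that $\max_{i\le k}\|v_{[i]}\|\ge c_0$ for all such $v$. Here $\|\cdot\|$ is the supremum norm on the unit ball.

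For $0<\rho\le1$, define

$$
N_h(\rho)=\max_{0\le i\le k}\|h_{[i]}\|\rho^i,\qquad N_u^+(\rho)=\max\{N_u(\rho),\rho^k\}.
$$

Then $N_v(\rho)\ge c_0\rho^k$.

**Step 2: comparison at all scales.** We claim that, for a constant $K'$ independent of $u$ and $v$,

$$
N_u^+(\rho)\le K'N_v(\rho)\qquad\text{for }0<\rho\le1. \tag{8}
$$

Suppose instead that the ratio exceeds $n$ at some scale for an admissible pair $(u_n,v_n)$. At $\rho=1$ the ratio is bounded uniformly in $n$.

As functions of $\log\rho$, both $\log N_{u_n}^+$ and $\log N_{v_n}$ are convex and piecewise linear, with slopes in $\{0,\dots,k\}$. Thus $(-\infty,0]$ splits into at most $2k+1$ intervals on which both are linear. Their difference has slope at least $-k$ and falls by at least $\log n-O(1)$. There are consequently bounded intervals $I_n$, with $|I_n|\to\infty$, on which the two slopes are constants $l<i$, respectively. Pass to a subsequence on which $l$ and $i$ are fixed.

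Let $\log\rho_n$ be the midpoint of $I_n$, so that $\rho_n\to0$. At $\rho_n$, in each maximum, all terms of other degrees are smaller than the leading term by a factor of at least $e^{|I_n|/2}$. Since $l<k$, the leading term of $N^+_{u_n}$ is a Taylor term of $u_n$. By (7), along a further subsequence,

$$
\frac{u_n\circ D_{\rho_n}}{N_{u_n}^+(\rho_n)}\to U,\qquad
\frac{v_n\circ D_{\rho_n}}{N_{v_n}(\rho_n)}\to W,
$$

where $U$ and $W$ are homogeneous model polynomials of degrees $l$ and $i$. The hypotheses give $U(0)\ge0$ and $W\ge0$ on $\{U>0\}$. This contradicts Lemma 9(ii) and proves (8). Letting $\rho\to0$ in (8) proves (i).

**Step 3: descent at small scales.** There are $c_1\in(0,1]$ and $\rho_1\in(0,\rho_0]$ such that, whenever $v(0)\le0$,

$$
\min_{\|z\|\le1}v(D_\rho z)\le-c_1N_v(\rho)\qquad\text{for }0<\rho\le\rho_1. \tag{9}
$$

Otherwise, choose violations with $c_1=\rho_1=1/n$. By (7), a subsequence of $v_n\circ D_{\rho_n}/N_{v_n}(\rho_n)$ converges to a model polynomial $W$ with $W(0)\le0$ and $W\ge0$ on the unit ball. This contradicts Lemma 9(i).

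To prove (ii), take $z=0$ if $v(0)\le-t$. Otherwise $N_v(0+)<t$. For $t\le c_0c_1\rho_1^k$, continuity gives a $\rho\le\rho_1$ with $N_v(\rho)=t/c_1$. At the point supplied by (9), we have $v\le-t$. By (7) and (8), $|u|=O(N_u^+(\rho))=O(t)$ at that point. ∎

*Proof of Theorem 2.* For $\beta\in\mathcal B$, put $\beta(z)=(\beta+be_1)/(1+r)^{1/\omega}$, where $e_1$ is the intercept direction. Choose $\rho_0$, depending only on $\Lambda$, so that $\|\beta(z)-\beta\|\le1/\Lambda$ for $\|z\|\le\rho_0$. Set

$$
u(z)=\mathcal M(\beta(z))-\mathcal M^*,\qquad v(z)=F_{\beta(z)}(q)-\tau.
$$

The function $u$ has the form (5) with $\mu_a(dy)=\mathbb E[(Y^*(a)-\mathcal M^*)\mathbb 1\{X^\top\beta\in dy\}]$, and $v$ has that form in the same way. By (A2), $|v(-\infty)|\ge1/\Lambda$. By (A3), $u(z)>0$ implies $v(z)>0$ for $\|z\|\le\rho_0$.

Let $t>0$. If $F_\beta(q)\le\tau+t$ and $\mathcal M(\beta)>\mathcal M^*$, then $0<v(0)\le t$. Lemma 10(i) therefore gives $V(t)\le V(0)+Kt$.

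For $\beta=\beta^*$, the points $\beta(z)$ lie in $\mathcal B$, and Lemma 10(ii) gives $V(-t)\ge V(0)-Kt$ for $t\le1/K$. Since $V$ is nondecreasing, the theorem follows. ∎

## C Proof of Theorem 7

### C.1 Constructing Trials

Let $X=(1,Z)$, $\beta=(b,s)$ and $\beta^\circ=(0,1)$. Let $\mathcal H$ be the space of finite sums

$$
h(b,s)=\alpha_0(h)+\sum_{j\ge1}\alpha_j(h)G(b+sx_j),\qquad\|h\|_1=\sum_{j\ge0}|\alpha_j(h)|,
$$

with distinct real $x_j$.

Fix a smooth positive density $p_0$ on $[0,1]$ with $\int_0^qp_0=\tau$. The functions $1$, $y$ and $\mathbb 1\{y\le q\}$ are linearly independent. We can therefore choose smooth $p_1$ and $p_2$ whose integrals against them are $(0,1,0)$ and $(0,0,1)$. Choose $\delta_0>0$ with $5\delta_0(|p_1|+|p_2|)\le p_0/2$.

Given $u,v\in\mathcal H$ with $\|u\|_1,\|v\|_1\le\delta_0$, write them with a common list of points $x_j$. Let $Z=x_j$ with positive probabilities $\pi_j\ge(|\alpha_j(u)|+|\alpha_j(v)|)/(3\delta_0)$. Given $Z=x_j$, let $Y^*(a)$ have density

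$$
p_0+\Big\{\alpha_0(u)+\frac{a\,\alpha_j(u)}{\pi_j}\Big\}p_1+\Big\{\alpha_0(v)+\frac{a\,\alpha_j(v)}{\pi_j}\Big\}p_2.
$$

Both coefficients are at most $4\delta_0$ in absolute value, so the density is positive. In this trial,

$$
\mathcal M(\beta)=\int yp_0(y)\,dy+u(\beta),\quad F_\beta(q)=\tau+v(\beta),\quad\mathbb P\{Y^*(0)\le q\}=\tau+\alpha_0(v). \tag{10}
$$

We say that the trial *realizes* $(u,v)$. Small changes in the coefficients of $v$ can be realized with the same $\pi_j$, and the resulting laws of the data are mutually absolutely continuous. Replacing $v$ by $v+t$ gives Kullback–Leibler divergence $O(t^2)$ per observation.

For fixed $C$, let $\Delta_n(\beta)=\sqrt n\{\widehat F_\beta(q_n)-F_\beta(q)\}$. A point of $\mathcal B$ is feasible in (4) exactly when

$$
v(\beta)\le-\Delta_n(\beta)/\sqrt n. \tag{11}
$$

The statistic $\widehat F_\beta(q_n)$ is a $C^2$ function of $\beta$ and the finitely many cell frequencies of $(Z,A,\mathbb 1\{Y<q_n\})$. These frequencies are within $O_P(n^{-1/2})$ of the cell probabilities at $q$. When $v(\beta^\circ)=0$, this fact and the central limit theorem give

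$$
\sup_{\mathcal B}(|\Delta_n|+\|\nabla\Delta_n\|)=O_P(1),\qquad
\Delta_n(\beta^\circ)\Rightarrow N\big(-CF'_{\beta^\circ}(q),\varsigma^2\big), \tag{12}
$$

where $\varsigma^2=\mathbb E[c_1(\beta^\circ)^2(\mathbb 1\{Y_1\le q\}-\tau)^2]>0$.

### C.2 Isolated Optima

**Lemma 11.** *Let $\beta^\circ$ be interior to $\mathcal B$, and let $\mathcal B^+$ contain a neighborhood of $\mathcal B$. Let $u,v\in\mathcal H$ have norms at most $\delta_0$. Let $\mathcal N$ be a closed disc centered at $\beta^\circ$, and let $\ell<u(\beta^\circ)$. Assume:*

1. *$v(\beta^\circ)=0$, $\nabla v(\beta^\circ)=0$, and $\nabla^2v$ is positive definite on $\mathcal N$.*
2. *$v$ is bounded below by a positive constant on $\{\beta\in\mathcal B^+\setminus\mathcal N:u(\beta)>\ell\}$.*
3. *$\alpha_0(v)\ne0$, and $v<0$ somewhere in $\mathcal B$.*

*Then there are trials $(P_\theta)_{|\theta|\le\theta_0}$ with mean function as in (10), giving regular problems whose solutions $\beta_\theta$ are unique over $\mathcal B^+$ and tend to $\beta^\circ$ as $\theta\to0$. Moreover:*

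*(i) For every fixed $C$, $\liminf_nP_0\{u(\widehat\beta_C)\le\ell\}>0$.*

*(ii) For any estimators $\widetilde\beta_n\in\mathcal B^+$, all but countably many $\theta$ satisfy $P_\theta\{\mathcal Q_\tau(\widetilde\beta_n)\ge q,\ u(\widetilde\beta_n)>\ell\}=0$ for every $n$.*

*Proof.* Put $h=G(b+sx_1)$, and let $P_\theta$ realize $(u,v_\theta)$, where

$$
v_\theta=v+\theta h-\min_{\mathcal N}(v+\theta h).
$$

For small $\theta$, the function $v_\theta$ is strictly convex on $\mathcal N$ and has a unique zero $\beta_\theta$ there, with $\beta_\theta\to\beta^\circ$. Conditions 2 and 3 persist because the coefficients of $v_\theta$ converge to those of $v$. Thus $\beta_\theta$ is the only feasible point of $\mathcal B^+$ with $u>\ell$, and the problem is regular.

We have $\nabla v(\beta_\theta)=-\theta\nabla h(\beta_\theta)$, and $\nabla h$ never vanishes. Hence $\theta\mapsto\beta_\theta$ is injective. Under $P_0$, the laws of $\widetilde\beta_1,\widetilde\beta_2,\dots$ have countably many atoms in total. For all but countably many $\theta$, the point $\beta_\theta$ is not one of them. Absolute continuity then gives $P_\theta(\widetilde\beta_n=\beta_\theta)=0$ for all $n$. This proves (ii).

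For (i), condition 3 and (11)–(12) show that (4) is feasible with probability tending to one, and that $v(\widehat\beta_C)\le O_P(n^{-1/2})$. Consider the event $u(\widehat\beta_C)>\ell$, discarding sets of vanishing probability. Condition 2 gives $\widehat\beta_C\in\mathcal N$. Condition 1 then gives $v(\widehat\beta_C)\ge0$ and $\widehat\beta_C-\beta^\circ=O_P(n^{-1/4})$. By (11) and (12),

$$
\Delta_n(\beta^\circ)=\Delta_n(\widehat\beta_C)+o_P(1)\le o_P(1).
$$

The limit in (12) is positive with positive probability, which proves (i). ∎

### C.3 The Equivalence

Theorem 3 gives (a)⇒(b), and (b)⇒(c) is immediate. Taking $C=-\log n$ in Theorem 3 gives (a)⇒(d). Now suppose $G$ is not a Pearson link. We verify the hypotheses of Lemma 11, whose two conclusions contradict (c) and (d).

**A strict minimum.** Consider the linear space of matrices

$$
\{\nabla^2h(\beta^\circ):h\in\mathcal H,\ \nabla h(\beta^\circ)=0\}.
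$$

Suppose it contains no positive definite matrix. By separation, it is orthogonal to some nonzero positive semidefinite matrix $S$. The functional $h\mapsto\operatorname{tr}\{S\nabla^2h(\beta^\circ)\}$ is then a linear combination of the two coordinates of $\nabla h(\beta^\circ)$. Applying it to $h=G(b+sx)$ gives

$$
p(x)g'(x)=l(x)g(x)\qquad\text{for all }x.
$$

Here $l$ is affine, and $p(x)=(1,x)S(1,x)^\top$ is nonnegative and not identically zero. There are three cases.

- If $p$ is constant, then $g$ is normal.
- If $p$ is quadratic without a real root, integration gives the second form in (1), up to location and scale. Integrability forces $\nu>0$.
- If $p$ has a double root, continuity of $g'/g$ forces $l=0$. Then $g$ is constant, which is impossible.

Each case gives a contradiction. Hence some $v\in\mathcal H$ has zero value, zero gradient and positive definite Hessian at $\beta^\circ$.

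**The remaining conditions.** The function $G$ is not of the form $lg$ with $l$ affine, since positivity would make $l$ constant and $G$ exponential. Hence some $h\in\mathcal H$ has zero value and gradient at $\beta^\circ$ and has $\alpha_0(h)\ne0$. Adding a small multiple of $h$ if necessary, we may assume $\alpha_0(v)\ne0$. Rescale so that $\|v\|_1\le\delta_0$, and choose $\mathcal N$ as in condition 1.

For $y\notin\{x_j\}$, define

$$
v_\infty(y)=\lim_{s\to\infty}v(-sy,s)=\alpha_0(v)+\sum_j\alpha_j(v)\mathbb 1\{x_j>y\}.
$$

This step function is nonzero for large $y$, and $\int v_\infty g=v(\beta^\circ)=0$. It is therefore negative somewhere, so $v(\beta')<0$ for some $\beta'$.

Choose $x$ and a sign so that $u=\pm\delta_0G(b+sx)$ strictly decreases along the segment from $\beta^\circ$ to $\beta'$. Choose $\ell$ strictly between $u(\beta^\circ)$ and the value of $u$ where the segment leaves $\mathcal N$. Let $\mathcal B$ and $\mathcal B^+$ be the closed $\eta$- and $2\eta$-neighborhoods of the segment. For small $\eta$, the set in condition 2 is empty. All hypotheses of Lemma 11 now hold. ∎

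## D Proofs of Theorems 4 and 5

Now $G=\sigma$, and we must control the problem on all of $\mathbb R^2$. Fix $\varepsilon\in(0,1/2)$, and let $m=2$ or let $m\ge3$ be odd. Below, $c$ and $K$ are positive constants that may change from line to line.

### D.1 The Mean Function

Choose $L$ with $\tanh(L/2)>1-\varepsilon$, and set

$$
\Gamma(b,s)=\sigma(b+sL)-\sigma(b-sL)=\frac{\sinh(sL)}{\cosh b+\cosh(sL)}.
$$

For $s>0$ we have $\Gamma\le\tanh(sL/2)$, with equality exactly when $b=0$. If $\Gamma>\varepsilon$, then $s>2\varepsilon/L$ and $|b|\le sL+\log(1/\varepsilon)$. With $s_0=\min(1/2,2\varepsilon/L)$ and $R=L+s_0^{-1}\log(1/\varepsilon)$, it follows that

$$
\{\Gamma>\varepsilon\}\subset\mathcal D:=\{(b,s):s\ge s_0,\ |b|\le Rs\}. \tag{13}
$$

### D.2 Approximation with Prescribed Derivatives

Let $\|h\|_{\mathcal D}$ be the largest supremum norm over $\mathcal D$ of the derivatives of $h$ of orders $0,\dots,m+1$. Call $h$ *flat* if its derivatives of orders $0,\dots,m$ vanish at $\beta^\circ$. Define

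$$
\mathcal S\varphi(b,s)=\sum_{k\ge1}(-1)^{k-1}e^{kb}\varphi(ks).
$$

**Lemma 12.** *Let $\eta>0$.*

*(i) If $\varphi$ is smooth on $[s_0,\infty)$ and vanishes for large $s$, there is an $h\in\mathcal H$ such that $h-\mathcal S\varphi$ is flat and $\|h-\mathcal S\varphi\|_{\mathcal D}\le\eta$.*

*(ii) There is a flat $h_0\in\mathcal H$ with $\|h_0\|_{\mathcal D}\le\eta$, $\|h_0\|_1\le3$, $\alpha_0(h_0)\ge1/3$ and $h_0(0,0)\ge1/3$.*

*Proof.* For $x>R$, the geometric series shows that $\mathcal S$ maps $e^{-xs}$ to $\sigma(b-xs)$ on $\mathcal D$.

The function $e^{(R+1)s}\varphi(s)$ is a smooth function of $y=e^{-s}\in[0,e^{-s_0}]$. Approximate it in $C^{m+1}$ by polynomials in $y$. This yields finite combinations $\varphi_n$ of exponentials $e^{-xs}$, with $x\ge R+1$, such that

$$
|(\varphi_n-\varphi)^{(i)}(s)|\le o(1)\,e^{-(R+1)s}\qquad(s\ge s_0,\ i\le m+1).
$$

Thus $\mathcal S\varphi_n$ agrees on $\mathcal D$ with an element of $\mathcal H$, and

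$$
\|\mathcal S\varphi_n-\mathcal S\varphi\|_{\mathcal D}\le o(1)\sum_kk^{m+1}e^{-ks_0}\to0. \tag{14}
$$

We next show that every Taylor polynomial of degree $m$ at $\beta^\circ$ is attained in $\mathcal H$. Choose $\varphi$ freely near $1,\dots,m+1$ and zero beyond $m+3/2$. Near $\beta^\circ$,

$$
\mathcal S\varphi=\sum_{k=1}^{m+1}e^{kb}\psi_k(s),
$$

where the $\psi_k$ have arbitrary derivatives at 1. The Vandermonde matrix $(k^i)_{0\le i\le m,\,1\le k\le m+1}$ is invertible, so these functions attain every Taylor polynomial. By (14), the Taylor polynomials of $\mathcal H$ form a dense subspace of a finite-dimensional space. They therefore fill it.

Fix finitely many elements of $\mathcal H$ whose Taylor polynomials form a basis. They have bounded derivatives. Any $o(1)$ error in a Taylor polynomial can thus be removed by a correction that is $o(1)$ in both $\|\cdot\|_1$ and $\|\cdot\|_{\mathcal D}$. Applying this correction to (14) proves (i).

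For (ii), start from $1-\sigma(b+xs)$. It has coefficient norm 2, constant coefficient 1, and value $1/2$ at the origin. Its $\mathcal D$-norm is $O(x^{m+1}e^{-(x-R)s_0})$. Let $x\to\infty$ and apply the same correction. ∎

### D.3 The Constraint Function

Choose $J$ so large that $2^J\ge(4/s_0)e^{4R}$ and $E(s):=(4/s)^J\ge4$ for $s\le3.5$. Choose a smooth $\varphi$ on $[s_0,\infty)$, with $|\varphi|\le E$, such that:

- $\varphi=E$ on $[s_0,0.9]\cup[1.1,1.75]$;
- $\varphi(s)=-3+(s-1)^m$ on $[0.95,1.05]$;
- $\varphi>-3$ on $(1,1.1]$, and also on $[0.9,1)$ if $m=2$;
- $\varphi\ge0$ on $[1.75,\infty)$, with $\varphi=0$ on $[1.8,2.2]\cup[3.5,\infty)$ and $\varphi=1$ on $[2.7,3.3]$.

Set $w=2+\mathcal S\varphi$ on $\mathcal D$. We examine three ranges of $s$.

For $s\ge1.75$, we have $w=2+e^b\varphi(s)\ge2$.

For $s\in[s_0,0.9]\cup[1.1,1.75]$, the first term of $\mathcal S\varphi$ is $e^bE(s)$. There are at most $4/s_0$ other nonzero terms. Each has $ks<4$, so its absolute value is at most $e^be^{4R}2^{-J}E(s)$. Hence again $w\ge2$.

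For $s\in[0.9,1.1]$, we have $\varphi(2s)=0$, $\varphi(3s)=1$, and $\varphi(ks)=0$ for $k\ge4$. Therefore

$$
w=2+e^b\varphi(s)+e^{3b}=(e^b-1)^2(e^b+2)+e^b\{\varphi(s)+3\},
$$

which agrees with (2) near $\beta^\circ$.

Write $\varrho=\min(1,\|\beta-\beta^\circ\|)$. The three cases and compactness give the following bounds on $\mathcal D$:

$$
\begin{aligned}
&w\ge c\varrho^2&&\text{if }m=2,\\
&w\ge c\varrho^m&&\text{if }m\text{ is odd and }s\ge1,\\
&w\ge cb^2-K(1-s)^m&&\text{if }m\text{ is odd and }0.95\le s\le1.
\end{aligned} \tag{15}
$$

Take $h$ from Lemma 12(i), and choose $\lambda>0$ with $\lambda\|2+h\|_1\le1/6$. Then take $h_0$ from Lemma 12(ii) with tolerance $\lambda\eta$. Define

$$
\delta=\frac{\delta_0}{24},\qquad u=\delta\Gamma,\qquad v=\frac{\delta_0}{4}\{\lambda(2+h)-h_0\}.
$$

Both $u$ and $v$ have norm at most $\delta_0$, and

$$
\alpha_0(v)\le-\delta,\qquad v(0,0)\le-\delta. \tag{16}
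$$

The function $4v/(\delta_0\lambda)-w$ is flat and has $\mathcal D$-norm at most $2\eta$. By Taylor's theorem on the convex set $\mathcal D$, its absolute value is at most $K\eta\varrho^{m+1}$. For $0.95\le s\le1$ we also have $\varrho^{m+1}\le K\{b^2+(1-s)^m\}$. Fixing $\eta$ small enough, we conclude that $v$ satisfies (15) with different constants. Its Taylor polynomial of degree $m$ at $\beta^\circ$ is a positive multiple of that of $w$.

### D.4 Proof of Theorem 4

Take $m=2$, $\mathcal B^+=\mathbb R^2$ and $\ell=\varepsilon\delta$ in Lemma 11. At $\beta^\circ$, the function $w$ has zero value, zero gradient and Hessian $\operatorname{diag}(6,2)$. Condition 1 therefore holds on a small disc. Condition 2 follows from (13) and (15), and condition 3 follows from (16).

The gain of $\beta$ is $\delta\Gamma(\beta)\le\delta$, and $\Gamma(\beta_\theta)>1-\varepsilon$ for small $\theta$. The second inequality in (16) is strict: $2+h$ is nonconstant, so $|(2+h)(0,0)|<\|2+h\|_1$. Thus the coin toss has tail probability at most $\tau-\delta$ for small $\theta$. Parts (i) and (ii) are the conclusions of Lemma 11. ∎

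### D.5 Proof of Theorem 5

Take $m\ge3$ odd and $\varepsilon=1/4$. Let $P_t$ realize $(u,v+t)$, and let $V$ be the frontier of $P_0$.

Consider any $\beta\in\mathbb R^2$ with $\Gamma(\beta)>\varepsilon$. By (13) and (15), for small $t>0$,

$$
v(\beta)\le t\ \Longrightarrow\ s\le1+Kt^{1/m},\qquad
v(\beta)\le-t\ \Longrightarrow\ s\le1-ct^{1/m}.
$$

In particular, $v(\beta)\le0$ implies $s\le1$. On the axis $b=0$, the ratio $v(0,s)/(s-1)^m$ tends to a positive constant as $s\to1$. Recall also that $\Gamma\le\tanh(sL/2)$, with equality on this axis.

It follows that $\beta^\circ$ is the unique global solution under $P_0$. Moreover, any sequence with $v\le o(1)$ and $\Gamma\ge\Gamma(\beta^\circ)-o(1)$ has $s\to1$, and hence $b\to0$. For small $t$, the maxima of $u$ over $\{v\le\pm t\}\subset\mathbb R^2$ are therefore attained near $\beta^\circ$, and

$$
ct^{1/m}\le V(t)-V(0)\le Kt^{1/m},\qquad
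ct^{1/m}\le V(0)-V(-t)\le Kt^{1/m}. \tag{17}
$$

Together with (16), this shows that the problems under $P_t$, $0\le t\le t_0$, are $\Lambda$-regular for one $\Lambda$ and small $t_0$. The frontier of $P_t$ is $V(\cdot-t)$, and $\mathcal M_t^*=V(-t)$.

**Part (i).** The upper bound follows from Proposition 1 and (17). Under $P_0$, this bound and (11)–(12) imply $\widehat\beta_C\to\beta^\circ$ in probability. The event $\Delta_n(\beta^\circ)>2$ has a positive limiting probability. On it, apart from a set of vanishing probability, (11) and (12) give $v(\widehat\beta_C)\le-n^{-1/2}$. Therefore

$$
\mathcal M(\widehat\beta_C)\le V(-n^{-1/2})\le\mathcal M_0^*-cn^{-1/(2m)}.
$$

**Part (ii).** Put $t=n^{-1/2}$. The function $\mathcal M$ is the same under $P_0$ and $P_t$, while (17) gives $\mathcal M_0^*-\mathcal M_t^*\ge cn^{-1/(2m)}$. Let $\mathcal E$ be the event that $\mathcal M(\widetilde\beta_n)$ lies below the midpoint of these two values. The Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2) gives

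$$
P_0(\mathcal E)+P_t(\mathcal E^c)\ge\tfrac12\exp\{-n\,\mathrm{KL}(P_0,P_t)\}.
$$

The right side is bounded away from zero because $\mathrm{KL}(P_0,P_t)=O(t^2)$. On each of the two events, the error under the corresponding trial is at least $(\mathcal M_0^*-\mathcal M_t^*)/2$. ∎

## E Proof of Theorem 8

Each weight $c_i(\beta)$ has mean 1 and is a bounded Lipschitz function of the $T$ linear scores. For $L$-Lipschitz functions of a vector of scores, the vector contraction inequality of Maurer (2016) bounds the Rademacher complexity by $\sqrt2L$ times the sum of the complexities of the individual scores. That sum is at most $T\Lambda^2/\sqrt n$. Appendix A therefore applies, with a constant that also depends on $T$.

For the frontier, transform each stage separately by $\beta_j(z)=(\beta_j+b_je_1)/(1+r_j)^{1/\omega}$. Since $H_j^*(a)$ depends only on earlier treatments, the products $\prod_jG_{a_j}(H_j^*(a)^\top\beta_j(z))$ sum to 1 over $a$. Hence $u(z)=\mathcal M(\beta(z))-\mathcal M^*$ has the form (5), with

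$$
\mu_a(dy)=\mathbb E\Big[(Y^*(a)-\mathcal M^*)\,\mathbb 1\big\{(H_j^*(a)^\top\beta_j)_{j\le T}\in dy\big\}\Big].
$$

The same holds for $v(z)=F_{\beta(z)}(q)-\tau$, and $v(-\infty)=\mathbb P\{Y^*(0,\dots,0)\le q\}-\tau$. Lemma 10 was proved for every $T$, so the proof of Theorem 2 applies without change. Combining the two bounds gives Theorem 3. ∎
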